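\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\cA{{\cal A}}\def\cB{{\cal B}}

\begin{document}
\title{On the Range of Validity of the Central Limit Theorem for Blurring and Nonblurring Processes with Student-$t$ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the Central Limit Theorem for the mean of $n$ mean-shifted points extends when the number of iterations grows with $n$. The data are Student-$t$ with $\nu$ degrees of freedom, and the weight is normal or double exponential with any fixed bandwidth. For the blurring process and every $\nu$, there is a deterministic number of iterations, of order $\log n$, at which the error of the mean exceeds a negative power of $\log n$ with probability tending to one. For the nonblurring process and $\nu>1$, the error is polynomially small uniformly over all iterations. The mean of the nonblurring convergence points is asymptotically normal at rate $n^{-1/2}$ when $\nu\ge5$. When $1<\nu<5$ it has a logistic limit at the slower rate $n^{-(\nu-1)/(\nu+3)}(\log n)^{-4/(\nu+3)}$.

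\noindent{\bf Keywords}: Central limit theorem, Blurring process, Mean shift, Lower bound, Heavy tails.
\end{abstract}

\section{Introduction}

Mean-shift algorithms repeatedly replace each point of a sample $x_1,\dots,x_n$ by a weighted average. In the nonblurring process the average is over the original sample, and in the blurring process it is over the current points:
\[
x_i^{[t+1]}=\frac{\sum_j w(x_j-x_i^{[t]})\,x_j}{\sum_j w(x_j-x_i^{[t]})},
\qquad
x_i^{(t+1)}=\frac{\sum_j w(x_j^{(t)}-x_i^{(t)})\,x_j^{(t)}}{\sum_j w(x_j^{(t)}-x_i^{(t)})},
\]
with $x_i^{[0]}=x_i^{(0)}=x_i$. Denote the means of the updated points by
\[
M_n^{[t]}=\frac1n\sum_{i=1}^n x_i^{[t]},\qquad M_n^{(t)}=\frac1n\sum_{i=1}^n x_i^{(t)}.
\]
Chen, Fujisawa, Huang and Hwang (2014, Theorems 3 and 4) gave Central Limit Theorems for these two statistics when $t$ is fixed. In practice the iteration runs until the points settle. Their simulations of that situation, which include Student-$t$ data with normal and double exponential weights, favor blurring. It is therefore natural to ask how large $t$ may be in their theorems.

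Convergence of the blurring process for a fixed sample was studied by Cheng (1995), Chen (2015), and Yamasaki and Tanaka (2024). The strongest result known to us for growing $t$ and general data is due to Ganguly and Sengupta (2026, Theorem 1.2). For the normal weight and any law on the line with a finite mean, they show that the expected distance between a blurring path and its population counterpart is polynomially small for up to $(\frac12-\epsilon)\log n/\log\log n$ iterations. They reach much longer times for compactly supported and normal laws. Their counterexamples use bandwidths tending to zero.

Two mechanisms that we use have appeared in other settings. First, local attraction makes a flat density unstable. By a linear analysis at the uniform law on a circle, Garnier, Papanicolaou and Yang (2017) found that fluctuations of the empirical measure become macroscopic at a time of order $\log n$. Bruno, Pasqualotto and Agazzi (2025) gave a nonlinear analysis for attention dynamics on a sphere. Such an instability need not affect the sample mean, which symmetric interactions on the line conserve. Second, kernel density estimators have spurious modes in the tails. Geshkovski, Rigollet and Sun (2024) counted and located them for normal data and vanishing bandwidths.

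We obtain two results for Student-$t$ data at a fixed bandwidth. The blurring mean loses every polynomial rate at an explicit time of order $\log n$. The nonblurring mean keeps a polynomial rate at all times when $\nu>1$, and its limit law at convergence changes from logistic to normal at exactly five degrees of freedom. Section~\ref{sec:main} states the results, Section~\ref{sec:app} relates them to location estimation, and the Appendix contains the proofs.

\section{Main Results}\label{sec:main}

We work under two conditions.
\begin{itemize}
\item[C1.] The $x_i$ are independent with distribution $F$ and density $f(x)=A(\beta+x^2)^{-p/2}$. Here $p=\nu+1$, $\nu>0$, $\beta>0$, and $A$ is the normalizing constant.
\item[C2.] The weight is $w(u)=(2\pi)^{-1/2}e^{-u^2/2}$ or $w(u)=\frac12e^{-|u|}$.
\end{itemize}
Since $\beta$ is arbitrary, rescaling covers every fixed bandwidth. Let $F_n$ be the empirical distribution, and put
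\[
\ell=\log n,\quad \kappa(u)=uw(u),\quad \sigma^2=\int u^2w(u)\,du,\quad g(k)=\int e^{iku}w(u)\,du .
\]
The constants $c,C>0$ may depend on $f$ and $w$ and may change from line to line. The supremum norm on $\mathbb R$ is $\|\cdot\|$.

Both processes preserve the order of the points, as in Lemma 1 of Chen et al.\ (2014). Indeed, for $x<x'$ the ratio $w(y-x')/w(y-x)$ is nondecreasing in $y$. The weighted average of any distribution is therefore nondecreasing in the center $x$.

\subsection{Lower bound for blurring process}

Define $\mu(k)=-kg'(k)\ge0$ and $\lambda=1+\max_k\mu(k)$, and let $k_*>0$ be the maximizer. Then
\[
(\lambda,k_*)=(1+2/e,\sqrt2)\ \ \mbox{(normal)},\qquad (\lambda,k_*)=(3/2,1)\ \ \mbox{(double exponential)}.
\]
We encode the sample by the nondecreasing step function $Y_0=F_n^{-1}\circ F$, which takes each sample value on a set of $F$-measure $1/n$. The blurring process becomes $Y_{s+1}=Y_s+G(Y_s)$, where
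\begin{equation}\label{G}
G(Y)(x)=\frac{\int \kappa(Y(x+u)-Y(x))f(x+u)\,du}{\int w(Y(x+u)-Y(x))f(x+u)\,du},
\end{equation}
and $M_n^{(t)}=\int Y_t\,dF$. For the double exponential weight we read $w(z)$ in (\ref{G}) as $\frac12e^{-z\,{\rm sgn}\,u}$, with $\kappa(z)=zw(z)$. This changes nothing for nondecreasing $Y$, and it makes both integrands entire in $z$.

Far in the tail, $f$ is locally close to a multiple of $e^{bx}$ with $b$ small and negative. Let $\cA V$ and $\cB V$ be the first and second derivatives of $G$ at the identity, in the direction $V$, when $f$ is replaced by $e^{bx}$. Lemma~\ref{lem:model} shows that a perturbation has no first-order effect on the drift of the mean, while its leading second-order effect has a definite sign.

\begin{lemma}\label{lem:model}
Assume C2. Let $V$ be real, bounded and zero outside $[-R,R]$, where $R\ge1$ and $|b|R\le1/4$. Then $\int e^{bx}\cA V\,dx=0$ and
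\[
\int e^{bx}\cB V\,dx=-\frac b{2\pi}\int q(k)|\widehat V(k)|^2dk+O(b^2R^3\|V\|^2),
\]
where $q=k^2\{(1-g)(g''+2\sigma^2g)+(g')^2\}$ is bounded, and is positive for $k\ne0$.
\end{lemma}

Fix a smooth even function $\psi\ge0$, not identically zero, supported in $[-1,1]$. Given $L$, let $M_n^{(t)}(\alpha)$ be the blurring mean computed from the perturbed sample $x_i+\alpha\psi(x_i-L)$. The next lemma shows that it is strongly convex in $\alpha$.

\begin{lemma}\label{lem:convex}
Assume C1--C2. There is a constant $K\ge2$ such that the following holds with $L=\ell^K$ for all large $n$. If $\|F_n-F\|\le\ell/\sqrt n$, $t\ge1$ and $\lambda^{2t}\le nL^{-2p-6}$, then
\[
\frac{d^2}{d\alpha^2}M_n^{(t)}(\alpha)\ge\lambda^{2t}L^{-p-2}\qquad\mbox{for }0\le\alpha\le\frac1{\ell\sqrt n}.
\]
\end{lemma}

Perturbations this small hardly change the law of the sample, so the mean cannot be concentrated. This last step follows the coupling method of Chatterjee (2019).

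\begin{theorem}\label{thm:blur}
Assume C1--C2. There is a constant $C_0$ such that, for all integers $t_n\ge1$ satisfying $\lambda^{2t_n}\le n/(\log n)^{C_0}$,
\[
\sup_{z\in\mathbb R}P\left\{|M_n^{(t_n)}-z|\le\frac{\lambda^{2t_n}}{n(\log n)^{C_0}}\right\}\to0 .
\]
\end{theorem}

Let $t_n^*$ be the largest integer allowed in Theorem~\ref{thm:blur}, so that $t_n^*\sim\log n/(2\log\lambda)$. Substitution gives the following.

\begin{corollary}\label{cor}
Assume C1--C2.
\begin{enumerate}
\item If $t_n\sim\gamma\log n/(2\log\lambda)$ with $\frac12<\gamma<1$, then $\sqrt n\,|M_n^{(t_n)}-z_n|\to\infty$ in probability for every deterministic sequence $z_n$.
\item $P\{|M_n^{(t_n^*)}|>(\log n)^{-2C_0-1}\}\to1$.
\end{enumerate}
\end{corollary}

The order $\log n$ in (ii) cannot be lowered by more than a factor $\log\log n$ when $\nu>2$. This follows from the next bound, which is a variant for the mean of the estimate of Ganguly and Sengupta (2026).

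\begin{proposition}\label{prop}
Assume C2. For an i.i.d.\ sample of size $n\ge2$ from any symmetric distribution,
$E(M_n^{(t)}-M_n^{(0)})^2\le(C\log n)^{2t}/n$ for all $t\ge1$.
\end{proposition}

\subsection{Limit theorems for nonblurring process}

Define
\[
\rho_n(x)=\int w(y-x)\,dF_n(y),\quad N_n(x)=\int\kappa(y-x)\,dF_n(y),\quad \eta_n(x)=x+\frac{N_n(x)}{\rho_n(x)},
\]
and define $\rho,N,\eta$ in the same way from $F$. Then $x_i^{[t]}=\eta_n^t(x_i)$, where the power denotes iteration. Since $\eta_n$ is bounded, continuous and nondecreasing, each path converges monotonically to a zero of $N_n$ and never crosses one. Thus $M_n^{[\infty]}$ is well defined. Put
\[
\theta_n=\frac{N_n(0)}{\int\kappa'\,dF},\qquad \Sigma=\frac{\int\kappa^2\,dF}{(\int\kappa'\,dF)^2},
\]
so that $\sqrt n\,\theta_n\rightsquigarrow{\cal N}(0,\Sigma)$. This is the usual limit for the M-estimator with score $\kappa$. Also put
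\[
r_n=\left\{\frac{(p+2)p^2\sigma^4A}{2\|\kappa\|_2^2}\cdot\frac n{\log n}\right\}^{1/(p+2)},\qquad a_n=\frac{A\,r_n^{1-\nu}}{\log n},
\]
where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. We first bound the sampling noise.

\begin{lemma}\label{lem:noise}
Assume C1--C2. There is a sequence $\Gamma_n=O_p(1)$ such that, for all $x$,
\[
|\rho_n(x)-\rho(x)|+|N_n(x)-N(x)|\le\Gamma_n\left\{\sqrt{f(x)\log(2+|x|)/n}+\ell/n\right\}.
\]
\end{lemma}

Near $\pm r_n$ the noise overcomes the inward drift and creates fixed points. The innermost ones are $R_n^+$ and $-R_n^-$, where $R_n^\pm=\inf\{x\ge1:\pm N_n(\pm x)\ge0\}$.

\begin{lemma}\label{lem:zeros}
Assume C1--C2. There is a deterministic $r\sim r_n$ with the following properties.
\begin{enumerate}
\item The variables $\ell(R_n^\pm/r-1)$ converge jointly in distribution to independent variables $\zeta^\pm$ with $P(\zeta^\pm>z)=\exp(-e^z)$.
\item Fix $J>0$. With probability tending to one, every interval of length $r/\ell^2$ inside $\{r(1+\ell^{-2/3})\le|x|\le r\ell^J\}$ contains a zero of $N_n$.
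\end{enumerate}
\end{lemma}

The next lemma controls paths that start in the center, in the intermediate region, and in the far tail.

\begin{lemma}\label{lem:paths}
Assume C1--C2 and $\nu>1$.
\begin{enumerate}
\item If $B$ is fixed and $t_n\to\infty$, with $t_n=\infty$ allowed, then
\[\sup_{|x|\le B}|\eta_n^{t_n}(x)-\eta^{t_n}(x)-\theta_n|=o_p(n^{-1/2}).\]
\item There are $c,C$ such that, if $X\ge C$ and $(1+|y|)|\eta_n(y)-\eta(y)|\le\epsilon\le c$ for $|y|\le2X$, then with $h=CX\epsilon$,
\[
\eta^t(x-h)-h\le\eta_n^t(x)\le\eta^t(x+h)+h\qquad(X\le|x|\le2X,\ t\ge0).
\]
\item With probability tending to one, $|x_i^{[t]}|\le\ell^2(1+|x_i|)$ for all $i$ and $t$.
\end{enumerate}
\end{lemma}

Points between $-R_n^-$ and $R_n^+$ reach the center, and the others stay in the tails. The imbalance between $R_n^-$ and $R_n^+$ then competes with $\theta_n$.

\begin{theorem}\label{thm:limit}
Assume C1--C2.
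\begin{enumerate}
\item If $\nu\ge5$, then $\sqrt n\,M_n^{[\infty]}\rightsquigarrow{\cal N}(0,\Sigma)$.
\item If $1<\nu<5$, then $P\{M_n^{[\infty]}\le a_nz\}\to(1+e^{-z})^{-1}$ for every $z$, and $\sqrt n\,a_n\to\infty$.
\end{enumerate}
\end{theorem}

Since $M_n^{[t]}\to M_n^{[\infty]}$ for fixed $n$, the same limits hold along finite $t_n$ that grow fast enough. Above the threshold, no condition on the speed of growth is needed.

\begin{theorem}\label{thm:unif}
Assume C1--C2.
\begin{enumerate}
\item If $\nu>5$, then $\sup_t|M_n^{[t]}|=O_p(n^{-1/2})$, and $\sqrt n\,M_n^{[t_n]}\rightsquigarrow{\cal N}(0,\Sigma)$ for every deterministic $t_n\to\infty$.
\item If $1<\nu\le5$, then $\sup_t|M_n^{[t]}|=O_p(n^{-(\nu-1)/(\nu+3)}(\log n)^C)$ for some $C$.
\end{enumerate}
\end{theorem}

\section{Application to robust location estimation}\label{sec:app}

Chen et al.\ (2014) simulated Student-$t$ data with $3$, $5$ and $10$ degrees of freedom. These values lie below, at and above our threshold. The errors of the two means are as follows.
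\begin{center}
\begin{tabular}{c|c|c}
$\nu$ & blurring at $t_n^*$ & nonblurring at convergence\\ \hline
3 & at least $(\log n)^{-C}$ & $n^{-1/3}(\log n)^{-2/3}$, logistic\\
5 & at least $(\log n)^{-C}$ & $n^{-1/2}$, normal\\
10 & at least $(\log n)^{-C}$ & $n^{-1/2}$, normal
\end{tabular}
\end{center}
The ratio $t_n^*/\log n$ tends to about $0.907$ for the normal weight and $1.233$ for the double exponential weight. Judged by the worst error of the mean over all iterations, nonblurring is asymptotically far better than blurring for every $\nu>1$.

This does not contradict the simulations, which have $n\le900$ and report the median of the points at stopping. By Lemma~\ref{lem:paths}(i), the median of the nonblurring convergence points is $\theta_n+o_p(n^{-1/2})$ for every $\nu>1$. Hence for $1<\nu<5$ the choice between the mean and the median changes the rate of convergence.

\section{Conclusion}

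For Student-$t$ data and the two weights considered, the Central Limit Theorem for the blurring mean cannot be extended to all $t=O(\log n)$. For the nonblurring mean with $\nu>1$, it extends to the convergence points exactly when $\nu\ge5$.

Our lower bound concerns $t\le t_n^*$. It says nothing about the blurring median or the final common point, and we do not claim that the constant $\frac12$ in Corollary~\ref{cor}(i) is optimal. For the nonblurring process with $2<\nu\le5$, we have not determined which finite sequences $t_n$ give a normal limit.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:model}}
\begin{proof}
Write $\Delta=V(x+u)-V(x)$. For $j=0,1,2$ let
\[
P_j(x)=\int\kappa^{(j)}(u)\Delta^je^{bu}du,\qquad Q_j(x)=\int w^{(j)}(u)\Delta^je^{bu}du,
\]
with derivatives taken at $u\neq0$. Then $Q_0=1+O(b^2)$ and $m:=P_0/Q_0=b\sigma^2+O(b^3)$. By the quotient rule,
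\[
Q_0\,\cA V=P_1-mQ_1,\qquad Q_0\,\cB V=P_2-mQ_2-2Q_1\cA V .
\]
We have
\[
\int e^{bx}(P_1-mQ_1)\,dx=\int e^{by}V(y)\,dy\int(\kappa'-mw')(u)(1-e^{bu})\,du .
\]
Integration by parts shows that the last factor is $b(P_0-mQ_0)=0$. This proves the first claim.

Let $\approx$ denote equality up to $O(b^2R^3\|V\|^2)$. For $j\ge1$, $P_j$ and $Q_j$ decay exponentially away from $[-R,R]$. Expanding in $b$ gives
\[
\int e^{bx}\cB V\approx\int e^{bx}P_2-2\int(1+bx)P_1Q_1+b\sigma^2\int(2Q_1^2-Q_2).
\]
Write $\langle h\rangle=(2\pi)^{-1}\int h|\widehat V|^2dk$, so that $\int\Delta^2dx=\langle2-2\cos ku\rangle$. Since $\kappa''$ is odd, the substitution $(x,u)\mapsto(x+u,-u)$ gives
\[
\int e^{bx}P_2=\frac12\iint\kappa''(u)\Delta^2(e^{b(x+u)}-e^{bx})\approx\frac b2\iint u\kappa''(u)\Delta^2=-b\langle(k^2g')'\rangle .
\]
To first order in $b$, the maps $V\mapsto P_1$ and $V\mapsto Q_1$ are Fourier multipliers with symbols $\mu-ib\mu'$ and $-ikg+b\{1-(kg)'\}$. By Parseval's identity,
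\[
\int P_1Q_1\approx b\langle kg\mu'+\mu-(kg)'\mu\rangle,\qquad b\int xP_1Q_1\approx\frac b2\langle(kg)'\mu-kg\mu'\rangle .
\]
For the second relation, multiplication by $x$ becomes $i\,d/dk$, and we integrate by parts. Substituting $\mu=-kg'$ yields
\[
-2\int(1+bx)P_1Q_1\approx b\langle2kg'-k^2(g')^2+k^2gg''\rangle .
\]
Finally, $b\sigma^2\int(2Q_1^2-Q_2)\approx2b\sigma^2\langle k^2g^2-k^2g\rangle$. The three terms sum to $-b\langle q\rangle$.

For the normal weight, $g''+2\sigma^2g=(1+k^2)g$. For the double exponential weight, $\sigma^2=2$ and $g''=(6k^2-2)/(1+k^2)^3\ge-2g$. The stated properties of $q$ follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex}}
\begin{proof}
Note that $t\le2\ell$. Put $d=\ell^3$, $b=f'(L)/f(L)\sim-p/L$ and $I_j=\{x:|x-L|\le jd\}$. We write $O^*(h)$ for a quantity bounded by $\ell^ch$ for large $n$, where $c$ does not depend on $K$. Only finitely many such exponents occur, and $K$ is chosen sufficiently large in terms of them. We call a quantity \emph{negligible} if it is bounded by $\exp\{O(\ell^2)-d/4\}$. All estimates are uniform in $s\le t$, in $\alpha$, and in the samples allowed by the lemma. Let $G_d$ be (\ref{G}) with both integrals restricted to $|u|\le d$.

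\emph{Step 1: a smooth reference solution.} Let $\Phi_0(x)=x$ and $\Phi_{s+1}=\Phi_s+G_d(\Phi_s)$. We claim that
\begin{equation}\label{ref}
\Phi_s'(x)=1+O^*(L^{-2})\qquad(|x-L|\le L/8,\ s\le2\ell).
\end{equation}
On the complex disc $|z-L|<2L/3$, the density $f$ is holomorphic and has no zeros, and $f'/f=O(1/L)$. Let $D_s$ be the disc with center $L$ and radius $L/2-sL/(8\ell)$. Suppose that $\Phi_s(z)-z$ is holomorphic and bounded by one on $D_s$. For $z\in D_{s+1}$ and $|u|\le d$, Cauchy's estimate gives
\[
|\Phi_s(z+u)-\Phi_s(z)-u|\le16\ell d/L .
\]
Also $f(z+u)/f(z)=1+O^*(1/L)$. After division by $f(z)$, the denominator of $G_d(\Phi_s)(z)$ is therefore $1+O^*(1/L)$. The numerator is $O^*(1/L)$, because $\kappa$ is odd. Summing at most $2\ell$ such increments gives $\Phi_{s+1}(z)-z=O^*(1/L)$ on $D_{s+1}$, which closes the induction. Every $D_s$ has radius at least $L/4$, so another application of Cauchy's estimate gives (\ref{ref}).

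\emph{Step 2: linearization.} Let $x\in I_{10\ell}$, and let $Y$ be within $L^{-2}$ of some $\Phi_s$ on $[x-d,x+d]$. By (\ref{ref}) and $(\log f)''=O(L^{-2})$ near $L$, we have for $|u|\le d$
\[
Y(x+u)-Y(x)=u+O^*(L^{-2}),\qquad f(x+u)/f(x)=e^{bu}+O^*(L^{-2}).
\]
Differentiating the quotient gives, for bounded $V$,
\begin{equation}\label{lin}
\begin{split}
G_d'(Y)V(x)&=\cA V(x)+O^*(L^{-2})\|V\|,\\
G_d''(Y)(V,V)(x)&=\cB V(x)+O^*(L^{-2})\|V\|^2.
\end{split}
\end{equation}
If $Y$ is also nondecreasing on $\mathbb R$, then $|Y(x+u)-Y(x)|\ge d/2$ for $|u|>d$. At such arguments $w$, $\kappa$ and their first two derivatives are bounded by $e^{-d/4}$. In that case $G(Y)(x)-G_d(Y)(x)$ is negligible, and (\ref{lin}) also holds for $G$.

Let $TV(x)=V(x)+\int\kappa'(u)V(x+u)\,du$. Then $V+\cA V=TV+O(1/L)\|V\|$, and $T$ has symbol $1+\mu$. Apply the inequality $\|h\|_1\le C(\|\widehat h\|_2+\|\widehat h'\|_2)$ with $\widehat h=(1+\mu)^s-1$. It gives $\|T^sV\|\le C(1+s)\lambda^s\|V\|$. Consequently, if
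\[
\|E_{j+1}-TE_j\|\le O^*(1/L)\|E_j\|+h_j\qquad(j<s\le2\ell),
\]
then
\begin{equation}\label{gron}
\|E_s\|=\lambda^s\,O^*\Big(\|E_0\|+\sum_{j<s}\lambda^{-j}h_j\Big).
\end{equation}
To see this, write $E_s=T^sE_0+\sum_{j<s}T^{s-1-j}(E_{j+1}-TE_j)$ and absorb the term $O^*(1/L)\max_{j\le s}\lambda^{-j}\|E_j\|$.

\emph{Step 3: the sample follows the reference solution.} Let $Y_s$ now be the process started from the perturbed sample. The perturbation preserves order, so each $Y_s$ is nondecreasing. We claim that
\begin{equation}\label{follow}
|Y_s-\Phi_s|\le L^{-2}\quad\mbox{on }I_{10\ell-s}.
\end{equation}
Let $E_s=Y_s-\Phi_s$ on $I_{10\ell-s}$. Outside this interval put $E_0=0$, and $E_s=TE_{s-1}$ for $s\ge1$. The bounds on $\|F_n-F\|$ and $\alpha$ give $\|E_0\|=O^*(L^p/\sqrt n)$. As long as $\|E_j\|\le L^{-2}$, Step 2 applies along the segment from $\Phi_j$ to $\Phi_j+E_j$. It gives the hypothesis of (\ref{gron}) with negligible $h_j$. Hence $\|E_s\|=O^*(\lambda^sL^p/\sqrt n)=O^*(L^{-3})$, and (\ref{follow}) follows by induction.

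\emph{Step 4: derivatives in $\alpha$.} Put $V_s=\partial_\alpha Y_s$ and $U_s=\partial_\alpha^2Y_s$. Then
\[
V_{s+1}=V_s+G'(Y_s)V_s,\qquad U_{s+1}=U_s+G'(Y_s)U_s+G''(Y_s)(V_s,V_s).
\]
Here $U_0=0$, $V_0$ vanishes outside $I_1$, and $\|V_0-\psi_L\|=O(L^{-2})$, where $\psi_L=\psi(\cdot-L)$.

At every $x$, the denominator of $G(Y_s)$ is at least $w(0)/n$. Thus $G'(Y_s)$ and $G''(Y_s)$ have norms $O(n^3)$, and $\|V_s\|+\|U_s\|\le e^{O(\ell^2)}$. If $x\notin I_{s+2}$ and $y\in I_{s+1}$, then $|Y_s(x)-Y_s(y)|\ge d/2$ by (\ref{follow}) and monotonicity. The supremum $o_s$ of $|V_s|+|U_s|$ outside $I_{s+1}$ therefore satisfies $o_0=0$ and
\[
o_{s+1}\le Cn^3(o_s+o_s^2)+e^{O(\ell^2)-d/4}.
\]
So $o_s$ is negligible for $s\le t$, whatever the process does outside the window.

On $I_{s+2}$ we may use (\ref{lin}). Outside it, $V_{s+1}$, $TV_s$, $U_{s+1}$ and $TU_s$ are negligible. Applying (\ref{gron}) in turn to $V_s$, $V_s-T^s\psi_L$ and $U_s$ gives
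\begin{equation}\label{tangent}
\|V_s\|=O^*(\lambda^s),\quad\|V_s-T^s\psi_L\|=O^*(\lambda^s/L),\quad\|U_s\|=O^*(\lambda^{2s}).
\end{equation}

\emph{Step 5: the mean.} Let $\bar V_s$ and $\bar U_s$ equal $V_s$ and $U_s$ on $I_{s+1}$, and zero elsewhere. On $I_{s+2}$ we have $f(x)/f(L)=e^{b(x-L)}+O^*(L^{-2})$. By (\ref{lin}), Step 4, and Lemma~\ref{lem:model} translated to $L$,
\begin{align*}
\frac1{f(L)}\int(U_{s+1}-U_s)\,dF&=\int e^{b(x-L)}(\cA\bar U_s+\cB\bar V_s)\,dx+O^*(\lambda^{2s}L^{-2})\\
&=\frac{|b|}{2\pi}\int q\,|\widehat{\bar V}_s|^2dk+O^*(\lambda^{2s}L^{-2}).
\end{align*}
Since $\int|\kappa'(u)|e^{|u|/2}du<\infty$, we have $|T^s\psi_L(x)|\le C^{s+1}e^{-|x-L|/2}$. With (\ref{tangent}), this gives $\|\bar V_s-T^s\psi_L\|_2=O^*(\lambda^s/L)$. Also $\widehat\psi(k_*)>0$, because $k_*<\pi/2$. Restricting the integral to $|k-k_*|\le1/\ell$ shows that
\[
\int q\,(1+\mu)^{2s}|\widehat\psi|^2dk\ge c\lambda^{2s}/\ell .
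\]
As $q$ is bounded, it follows for large $K$ that
\[\int(U_{s+1}-U_s)\,dF\ge c\lambda^{2s}L^{-p-1}/\ell.\]
Summing over $s<t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blur}}
\begin{proof}
Take $C_0=K(2p+6)$, $\alpha_n=1/(\ell\sqrt n)$ and $\delta=\lambda^{2t_n}/(nL^{2p+6})$. The density of $x_1+\alpha\psi(x_1-L)$ is $f\cdot(1+O(\alpha))$, so its $\chi^2$ divergence from $f$ is $O(\alpha^2)$. For $\alpha\le\alpha_n$, the laws of the original and perturbed samples are thus within $C/\ell$ in total variation. Averaging over $\alpha$ gives
\[
P\{|M_n^{(t_n)}-z|\le\delta\}\le\frac C\ell+\frac1{\alpha_n}E\,{\rm Leb}\{\alpha\in[0,\alpha_n]:|M_n^{(t_n)}(\alpha)-z|\le\delta\}.
\]
If $h''\ge m>0$ on an interval, then $\{|h-z|\le\delta\}$ has length at most $2\sqrt{\delta/m}$ on each monotone branch of $h$. By Lemma~\ref{lem:convex}, the right side is at most
\[
C/\ell+P\{\|F_n-F\|>\ell/\sqrt n\}+4\ell L^{-(p+4)/2}.
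\]
This tends to zero and does not depend on $z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Consider any configuration of at most $n$ points $y_i$. Put $u_{ij}=y_j-y_i$, $\pi_{ij}=w(u_{ij})/\sum_kw(u_{ik})$ and $\bar u_i=\sum_j\pi_{ij}u_{ij}$. If a unit interval contains $m$ points, each of them has denominator at least $mw(1)$. Summing over unit intervals, as in Lemma 3.1 of Ganguly and Sengupta (2026), gives
\[\sum_i\pi_{ij}(1+|u_{ij}|)^2\le C.\]
Terms with $w(u_{ij})<w(0)/n^2$ satisfy $\pi_{ij}(1+|u_{ij}|)^2\le C/n$. The other terms have $|u_{ij}|\le2\sqrt\ell$ for the normal weight and $|u_{ij}|\le2\ell$ for the double exponential weight. Hence, with $h_{ij}=(u_{ij}-\bar u_i)(w'/w)(u_{ij})$,
\[
|\bar u_i|\le C\ell,\qquad\sum_j\pi_{ij}|h_{ij}|\le C\ell,\qquad\sum_i\pi_{ij}|h_{ij}|\le C\ell .
\]
One blurring step is locally Lipschitz. Almost everywhere, its derivative in a direction $(\delta_i)$ has coordinates $\sum_j\pi_{ij}\{\delta_j+h_{ij}(\delta_j-\delta_i)\}$. The step is therefore $C\ell$-Lipschitz for the norm $\sum_i|y_i|$.

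Inserting a point $y_j$ changes the image of $y_i$ by at most $\pi_{ij}(|u_{ij}|+C\ell)$, and these changes sum to at most $C\ell$. The inserted point itself moves by at most $C\ell$ per step. By induction, deleting one observation changes the total displacement $n(M_n^{(t)}-M_n^{(0)})$ by at most $(C\ell)^t$. The total displacement is bounded and has mean zero by symmetry. The Efron--Stein inequality now gives the result.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
We use Gaussian approximation in the manner of Bickel and Rosenblatt (1973). By Koml\'os, Major and Tusn\'ady (1975), the sample can be coupled with a Brownian bridge $B_n$ so that $\|\sqrt n(F_n-F)-B_n\circ F\|=O_p(\ell/\sqrt n)$. Write $B_n(F(y))=\int_{-\infty}^y\sqrt f\,dW-F(y)\int\sqrt f\,dW$, where $W$ is a two-sided Brownian motion.

Let $h$ be $w$ or $\kappa$. It has bounded variation, and $\int|h(y-x)|\,dF(y)\le Cf(x)$. Uniformly in $x$, therefore,
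\begin{equation}\label{kmt}
\int h(y-x)\,d(F_n-F)(y)=\sqrt{\frac{f(x)}n}\Big\{Z_h(x)+\frac{\widetilde Z_h(x)}{1+|x|}\Big\}+O_p\Big(\frac{f(x)}{\sqrt n}+\frac\ell n\Big),
\end{equation}
where $Z_h(x)=\int h(y-x)\,dW(y)$ and
\[
\widetilde Z_h(x)=(1+|x|)\int h(y-x)\big\{\sqrt{f(y)/f(x)}-1\big\}\,dW(y).
\]
We have $|f'(x)/f(x)|\le C/(1+|x|)$ and $f(x+u)/f(x)\le C(1+|u|)^p$. It follows that both Gaussian processes have bounded variance and are uniformly Lipschitz in $L^2$. By the inequalities of Dudley and Borell, their suprema over unit intervals have uniformly sub-Gaussian tails. A union bound shows that both are $O_p(\sqrt{\log(2+|x|)})$ uniformly in $x$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zeros}}
\begin{proof}
We first record some facts about the population map. The function
\[N(x)=\int_0^\infty\kappa(u)\{f(x+u)-f(x-u)\}\,du\]
is odd and is negative for $x>0$, and $N'(0)=-\int\kappa'dF<0$. As $x\to\infty$, Taylor expansion gives $\rho\sim f$, $\rho'\sim f'$, $N=\sigma^2f'\cdot(1+O(x^{-2}))$ and $N'\sim\sigma^2f''$. The drift $v(x)=x-\eta(x)$ thus satisfies
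\begin{equation}\label{drift}
v(x)\sim\sigma^2p/x,\qquad v'(x)\sim-\sigma^2p/x^2 .
\end{equation}

Put $Z=Z_\kappa/\|\kappa\|_2$, $\omega=\|\kappa'\|_2/\|\kappa\|_2$, $m(h)=(\omega/2\pi)e^{-h^2/2}$ and
\[
H(x)=\sigma^2p\sqrt{An}\,x^{-(p+2)/2}/\|\kappa\|_2 .
\]
Define $r$ by $(r/\ell)\,m(H(r))=1$. Then $H(r)^2\sim2\ell/(p+2)$ and $r\sim r_n$. For $x=r(1+z/\ell)$,
\begin{equation}\label{int}
\frac r\ell\,m(H(x))=e^{z(1+o(1))}\quad\mbox{uniformly for }|z|\le\ell^{1/3}.
\end{equation}
By convexity of $H^2$, the left side is at most $e^{z/2}$ for all $-\ell<z\le0$ when $n$ is large.

With probability tending to one, Lemma~\ref{lem:noise} gives $N_n<0$ on $[1,r/\ell]$. By (\ref{kmt}), $N_n(x)$ has the sign of $Z(x)-H(x)+o_p(n^{-c})$ uniformly on $[r/\ell,r\ell^J]$, for some $c\in(0,1)$. On this range $H$ is at most a power of $\ell$. Changing the level by $O(n^{-c})$ thus multiplies $m(H)$ by $1+o(1)$.

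Multiply $\kappa$ by a Lipschitz cutoff that equals one for $|u|\le\ell^2/4$ and zero for $|u|\ge\ell^2/2$. By the argument of Lemma~\ref{lem:noise}, this changes $Z$ by $o_p(1/n)$ uniformly on $[-n,n]$. The truncated process is independent on sets at distance at least $\ell^2$ from one another. In particular, the two tails are asymptotically independent, and by symmetry it suffices to treat the right tail.

(i) The process $Z$ is stationary and Gaussian. Its covariance is $1-\omega^2x^2/2+o(x^2)$ at zero and decays exponentially. Rice's formula gives
\begin{equation}\label{rice}
P\Big\{\max_{[0,S]}Z\ge h\Big\}\le C(1+S)\,m(h)\qquad(h>0).
\end{equation}
For such a process, $P\{\max_{[0,S]}Z\le h\}\to e^{-\tau}$ whenever $S,h\to\infty$ with $S\,m(h)\to\tau$ (Leadbetter, Lindgren and Rootz\'en, 1983, Section 8.2).

Apply (\ref{rice}) to consecutive intervals of length $r/\ell$. This shows that
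\[\limsup_n P\{R_n^+\le r(1-D/\ell)\}\le Ce^{-D/2}\qquad(D>0).\]
Next fix $-D=z_0<\dots<z_k=z$, and consider the intervals between the points $r(1+z_j/\ell)$. Delete a piece of length $\ell^2$ from the end of each. By (\ref{rice}) this changes the crossing probability by $o(1)$, and the truncated process is independent on the remaining intervals. On each of them, bound $H$ by its values at the endpoints. By (\ref{int}), the probability that $N_n<0$ on all the intervals has its limit points between
\[
\exp\Big\{-\sum_j(z_j-z_{j-1})e^{z_j}\Big\}\quad\mbox{and}\quad\exp\Big\{-\sum_j(z_j-z_{j-1})e^{z_{j-1}}\Big\}.
\]
Refining the partition and then letting $D\to\infty$ gives $\exp(-e^z)$.

(ii) Cut the range into consecutive intervals of length $r/(2\ell^2)$. There are $O(\ell^{J+2})$ of them, and each contains at least $r/(3\ell^4)$ points spaced $\ell^2$ apart. At each such point the truncated process is below $-1$ with probability at least $0.1$. By (\ref{int}) at $z=\ell^{1/3}$ and the normal tail estimate, it exceeds $H+n^{-c}$ with probability at least $r^{-1}\exp(\ell^{1/3}/2)$. By independence, both events occur somewhere in a given interval, except with probability $O(\exp\{-e^{\ell^{1/3}/3}\})$. So with probability tending to one, $N_n$ changes sign in every one of these intervals.
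\end{proof}

\subsection{Proof of Lemma~\ref{lem:paths}}
\begin{proof}
Write $e_n=\eta_n-\eta$. The map $\eta$ is smooth, odd and nondecreasing, with $0\le\eta(x)<x$ for $x>0$ and $0\le\eta'(0)<1$. A bounded number of steps takes $[-B,B]$ into a neighborhood of zero on which $\eta$ is a contraction. Hence $|\eta^s|\le C_B\gamma^s$ on $[-B,B]$ for some $\gamma<1$, and
\begin{equation}\label{compact}
\sup_s\sup_{|x|\le B}|\eta_n^s(x)-\eta^s(x)|\le C_B\sup_{|y|\le B+1}|e_n(y)|
\end{equation}
whenever the last supremum is small enough.

(i) The functions $w,\kappa,w',\kappa'$ have bounded variation. On compact sets, both the supremum and the Lipschitz constant of $e_n$ are therefore $O_p(n^{-1/2})$. By (\ref{compact}), the difference $\delta_s=\eta_n^s(x)-\eta^s(x)$ satisfies
\[
\delta_{s+1}=\eta'(0)\delta_s+e_n(0)+O_p(n^{-1/2})(\gamma^s+n^{-1/2}),
\]
uniformly in $s$ and $|x|\le B$. Solving this recursion gives
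\[\delta_{t_n}=e_n(0)/\{1-\eta'(0)\}+o_p(n^{-1/2})=\theta_n+o_p(n^{-1/2}).\]

(ii) By symmetry, take $x>0$. By (\ref{drift}), there is $B_0\ge1$ such that $\eta'\ge1$ and $v(y)\ge c/y$ on $[B_0,\infty)$. The inverse $\xi$ of $\eta$ maps this half-line into itself and is $1$-Lipschitz there. Put $B_1=B_0+\|v\|+1$ and $y_s=\eta_n^s(x)$, and let $S$ be the first $s$ with $y_s\le B_1$. For $s<S$ and small $\epsilon$,
\[
|e_n(y_s)|\le C\epsilon\,v(y_s)\le2C\epsilon\,(y_s-y_{s+1}).
\]
Moreover,
\[|\xi^{s+1}(y_{s+1})-\xi^s(y_s)|=|\xi^{s+1}(\eta_n(y_s))-\xi^{s+1}(\eta(y_s))|\le|e_n(y_s)|.\]
Summing up to $s=\min(t,S)$ shows that $y_s=\eta^s(x')$ for some $x'$ with $|x'-x|\le CX\epsilon$. Apply (\ref{compact}) with $B=B_1$ to any remaining steps. It gives $|y_t-\eta^t(x')|\le C\epsilon$, and the monotonicity of $\eta^t$ completes the proof of (ii).

(iii) With probability tending to one, $\rho_n(x_i)\ge cf(x_i)/\ell^2$ for all $i$. This follows from Lemma~\ref{lem:noise} when $nf(x_i)\ge\ell^2$, and from $\rho_n(x_i)\ge w(0)/n$ otherwise. The ratio $F_n\{|y|>s\}/F\{|y|>s\}$ is a martingale in $s$ with mean one. So it stays below $\ell$ with probability at least $1-1/\ell$.

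Let $\Omega(u)=\int_{|u|}^\infty\kappa\ge w(u)$ and $\Omega_n(x)=\int\Omega(y-x)\,dF_n(y)$. Since $\Omega_n'=N_n$, the function $\Omega_n$ increases along the segment from $x_i$ to $z=x_i^{[\infty]}$. If $|z|\ge2(1+|x_i|)$, this segment contains the interval between $z/2$ and $z$. Integrating $\Omega_n$ over that interval gives
\[
c|z|f(x_i)/\ell^2\le CF_n\{|y|>|z|/4\}+Ce^{-|z|/8}\le C\ell|z|^{-\nu}.
\]
Thus $|z|\le C\ell^{3/p}(1+|x_i|)$ in all cases. The claim follows because $p>2$ and the path is monotone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
With probability tending to one, every path that starts in $(-R_n^-,R_n^+)$ enters $[-1,1]$. These paths form a fraction $1-o_p(1)$ of the sample. By Lemma~\ref{lem:paths}(i), they contribute $\theta_n+o_p(n^{-1/2})$ to $M_n^{[\infty]}$.

We divide the other points into three groups and bound their contribution to $n^{-1}\sum_i|x_i^{[\infty]}-x_i|$. Take $J=4/(\nu-1)$ in Lemma~\ref{lem:zeros}, and recall that paths do not cross zeros of $N_n$.
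\begin{itemize}
\item Those with $|x_i|\le r(1+2\ell^{-2/3})$ form a fraction $O_p(r^{-\nu}\ell^{-2/3})$ of the sample, and they move by $O_p(r\ell^{-2/3})$ uniformly.
\item The remaining ones with $|x_i|\le r\ell^J/2$ form a fraction $O_p(r^{-\nu})$, and each moves by at most $r/\ell^2$.
\item By Lemma~\ref{lem:paths}(iii), the rest contribute $O_p(\ell^2(r\ell^J)^{1-\nu})$.
\end{itemize}
The total is $O_p(r^{1-\nu}\ell^{-4/3})=o_p(a_n)$.

It remains to sum the original positions of these points. An interval of length $r/\ell$ near $\pm r$ has an expected count tending to infinity. The law of large numbers applies to the intervals between $\pm r$ and $\pm r(1+z/\ell)$, uniformly for bounded $z$ by monotonicity. With Lemma~\ref{lem:zeros}(i), this gives
\[
\int_{x\notin(-R_n^-,R_n^+)}x\,dF_n=\int_{|x|>r}x\,dF_n+rf(r)(R_n^--R_n^+)+o_p(a_n).
\]
The first term on the right is an average of independent symmetric variables. For $1<s<\min(\nu,2)$, the von Bahr--Esseen inequality bounds its $s$th absolute moment by $Cn^{1-s}r^{s-\nu}$. This term is therefore $O_p(r^{1-\nu}(nr^{-\nu})^{1/s-1})=o_p(a_n)$. Since $r^2f(r)/\ell\sim a_n$, we obtain
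\[
M_n^{[\infty]}=\theta_n+o_p(n^{-1/2})+a_n\Lambda_n,\qquad\Lambda_n\rightsquigarrow\zeta^--\zeta^+ .
\]
The limit is the logarithm of a ratio of independent standard exponential variables, so it is standard logistic. Finally, $a_n\asymp n^{-(\nu-1)/(\nu+3)}\ell^{-4/(\nu+3)}$. Hence $\sqrt n\,a_n$ tends to zero if $\nu\ge5$ and to infinity if $\nu<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}
\begin{proof}
Let $B$ be a large power of two, and let $X$ range over the powers of two in $[B,r/(2\ell)]$. By Lemma~\ref{lem:noise}, with probability tending to one Lemma~\ref{lem:paths}(ii) applies to all these $X$, with
\[
\epsilon=C\Gamma_nX^{(\nu+3)/2}\sqrt{\log X/n}
\]
and $h=CX\epsilon\le X$. Put $D_X=\sup_{|y|\ge X}|F_n(y)-F(y)|$. Doob's inequality gives $ED_X\le CX^{-\nu/2}/\sqrt n$.

The increase of $\eta^t$ over $[X-h,2X+h]$ is at most $3X$. Any subinterval of $(X,2X]$ of length at most $2h$ has $F_n$-mass at most $2hf(X)+2D_X$. By Fubini's theorem,
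\begin{align*}
\int_{(X,2X]}|\eta_n^t-\eta^t|\,dF_n&\le\int_{(X,2X]}\{\eta^t(x+h)-\eta^t(x-h)+h\}\,dF_n(x)\\
&\le C(hX^{-\nu}+XD_X).
\end{align*}
Integration by parts gives $|\int_{(X,2X]}\eta^t\,d(F_n-F)|\le CXD_X$. The same bounds hold on the negative side. The two integrals of $\eta^t$ against $F$ cancel, because $\eta^t$ is odd. Hence
\begin{equation}\label{shell}
\sup_t\Big|\int_{X<|x|\le2X}\eta_n^t\,dF_n\Big|\le C\Gamma_nX^{(5-\nu)/2}\sqrt{\log X/n}+CXD_X .
\end{equation}
By Lemma~\ref{lem:paths}(iii), the points beyond the last of these shells contribute $O_p(\ell^{\nu+1}r^{1-\nu})$, uniformly in $t$. By (\ref{compact}) and integration by parts, the points in $[-B,B]$ contribute $O_p(n^{-1/2})$, uniformly in $t$. Summing (\ref{shell}) over $X$ proves both bounds on $\sup_t|M_n^{[t]}|$.

Now let $\nu>5$ and $t_n\to\infty$. The points beyond the last shell contribute $o_p(n^{-1/2})$. The sum of the bounds (\ref{shell}), multiplied by $\sqrt n$, is arbitrarily small in probability when $B$ is large, uniformly in $n$. The variable $\int_{|x|\le B}\eta^{t_n}dF_n$ has mean zero and variance $o(1/n)$. Lemma~\ref{lem:paths}(i) therefore gives
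\[
\int_{|x|\le B}\eta_n^{t_n}\,dF_n=\{F(B)-F(-B)\}\,\theta_n+o_p(n^{-1/2}).
\]
Letting $n\to\infty$ and then $B\to\infty$ yields $M_n^{[t_n]}=\theta_n+o_p(n^{-1/2})$.
\end{proof}

\end{document}
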